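# Random Coverings of Large Graphs: Sharp Constants, Exact Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda$ be the largest absolute value of a new eigenvalue of a random $n$-covering of a connected graph $\Omega$, and let $\rho$ be the spectral radius of the universal cover. For fixed $\Omega$, Puder proved that $\lambda<\sqrt3\rho+\varepsilon$ asymptotically almost surely (a.a.s.), and Bordenave and Collins replaced $\sqrt3$ by $1$. We find the correct constant when $\Omega$ grows polynomially with $n$. Fix an integer $m\ge1$ and $\eta>0$. If $\Omega$ has at most $n^{m-\eta}$ vertices, with arbitrary degrees and positive edge weights, then a.a.s. $\lambda\le\big(m/\sqrt{2m-1}+o(1)\big)\rho$. Weighted examples attain this constant once the number of vertices is much larger than $n^{m-1}$. In particular, Puder's constant $\sqrt3$ is valid up to $n^{5-\eta}$ vertices. The exponent $5$ is optimal even without weights.

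We also show that among the subgroups of $\pi_1(\Omega)$ of rank at most $m$, the spectral radius of the associated covering is maximized by the fundamental group of a subgraph. This gives the exact growth rate of closed walks of each primitivity rank, answering a question of Puder, and the exact limit of his trace method.

## 1 Introduction

### Coverings of a growing base graph

Throughout, $\Omega$ is a finite connected graph with vertex set $V$ and at least one edge. Loops and multiple edges are allowed. Each edge has a weight $a_e>0$, inherited by its lifts. For a covering $Y$ of $\Omega$, let $A_Y$ be the weighted adjacency operator, to which a loop contributes $2a_e$. The *unweighted* case is $a_e\equiv1$. The weights $a_{uv}=(\deg u\deg v)^{-1/2}$ give the spectrum of the Markov operator.

A random $n$-covering $\Gamma$ of $\Omega$ is built from independent uniform permutations in $S_n$, one for each edge. Its *new* eigenvalues are those of $A_\Gamma$ on the functions that sum to zero on each fiber. Let $\lambda(\Gamma)$ be the largest of their absolute values. Let $T$ be the universal cover and $\rho=\|A_T\|$.

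For fixed $\Omega$, Friedman [Fri03] conjectured that $\lambda(\Gamma)<\rho+\varepsilon$ a.a.s. Puder [Pud15] obtained $\sqrt3\rho+\varepsilon$, and Bordenave and Collins [BC19] proved the conjecture. The constants $\sqrt3$ and $1$ do not depend on $\Omega$. It therefore makes sense to ask how large $\Omega$ can be before they fail, and what replaces them. Put
$$c_m=\frac{m}{\sqrt{2m-1}} .$$

**Theorem 1.1.** *Fix an integer $m\ge1$ and $\varepsilon,\eta>0$, and let $\Omega$ depend on $n$.*

1. *If $|V|\le n^{m-\eta}$, then a.a.s. $\lambda(\Gamma)<(c_m+\varepsilon)\rho$.*
2. *If $N/n^{m-1}\to\infty$, there are weighted graphs $\Omega$ with $N$ vertices for which a.a.s. $\lambda(\Gamma)>(c_m-\varepsilon)\rho$.*

The best constant for weighted base graphs with $n^{\alpha}$ vertices is thus a step function of $\alpha$:

| $\alpha$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ |
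|---|---|---|---|---|---|---|
| constant | $1$ | $2/\sqrt3$ | $3/\sqrt5$ | $4/\sqrt7$ | $5/3$ | $6/\sqrt{11}$ |

The examples in part 2 use weights. Unweighted ones suffice to locate the thresholds for the constants $1$ and $\sqrt3$.

**Theorem 1.2.** *Fix $\varepsilon,\eta>0$. A.a.s. $\lambda(\Gamma)<(1+\varepsilon)\rho$ if $|V|\le n^{1-\eta}$, and $\lambda(\Gamma)<\sqrt3\rho$ if $|V|\le n^{5-\eta}$. Conversely, there are unweighted base graphs of bounded degree with*

- *$N$ vertices and $\lambda(\Gamma)>1.04\rho$ a.a.s., whenever $N/n\to\infty$;*
- *$2N$ vertices and $\lambda(\Gamma)>1.75\rho$ a.a.s., whenever $N/n^5\to\infty$.*

Several earlier results allow a growing base graph. For simple graphs, Oliveira [Oli10] and Bandeira and Ding [BD21] give bounds with a loss involving $\sqrt{\log(n|V|)}$. Brailovskaya and van Handel [BvH24] obtain $(1+o(1))\rho$ for simple graphs whose maximal degree exceeds a suitable power of $\log(n|V|)$. For bounded degrees, the case $m=1$ of Theorem 1.1(1) follows from Chen, Garza-Vargas, Tropp and van Handel [CGTvH, Thm. 3.9].

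### The role of subgraphs

For $H\le\pi_1(\Omega)$, let $\rho(H)=\|A_{H\backslash T}\|$. If $\Lambda\subseteq\Omega$ is a connected subgraph, then $\pi_1(\Lambda)\backslash T$ is $\Lambda$ with trees attached. Write $\operatorname{rk}\Lambda$ for the rank of $\pi_1(\Lambda)$, and define
$$\rho_m=\max\{\rho(\pi_1\Lambda):\ \Lambda\subseteq\Omega\text{ connected},\ \operatorname{rk}\Lambda\le m\}.$$
This is a maximum over a finite set, and $\rho_0=\rho$.

**Theorem 1.3.** *If $m\ge1$ and $H\le\pi_1(\Omega)$ has rank at most $m$, then $\rho(H)\le\rho_m\le c_m\rho$.*

**Theorem 1.4.** *For $m\ge1$ and $\varepsilon,\eta>0$ there is $C=C(m,\varepsilon,\eta)$ such that, for every weighted $\Omega$ and every $n\geq 2$,*
$$\mathbb P\big[\lambda(\Gamma)\ge\rho_m+\varepsilon\rho\big]\le C\,|V|\,n^{-m+\eta}.\tag{1.1}$$
*If $\Omega$ is unweighted and vertex-transitive of fixed degree, $|V|/n^{m-1}\to\infty$ and $|V|\le n^{m-\eta}$, then $\lambda(\Gamma)-\rho_m\to0$ in probability.*

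The closest earlier results concern tail probabilities over a fixed base graph. For the bouquet, [CGTvH, Thm. 3.6] shows that the tail has a staircase shape, using Puder's counts. Parraud [Par26] extends this to every fixed base graph, with steps given by suprema over infinitely many graphs of bounded rank. Theorem 1.3 evaluates $\sup_{\operatorname{rk}H\le m}\rho(H)$ in finite terms. The new feature of (1.1) is that $C$ is independent of the graph, its degrees and its weights.

### Growth rates and the trace method

The *primitivity rank* $\pi(w)$ of an element of a free group is the least rank of a subgroup containing $w$ as a non-primitive element. It is $\infty$ if there is no such subgroup. The subgroups attaining the minimum form the set $\operatorname{Crit}(w)$. Let $\mathcal{CW}_t^m$ be the set of closed walks of length $t$ in $\Omega$ with primitivity rank $m$, and let $a(w)$ be the product of the weights along $w$. Put
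$$Z_m(t)=\sum_{w\in\mathcal{CW}_t^m}a(w)\,|\operatorname{Crit}(w)| .$$
Puder bounds the growth rate of $Z_m$ by $(2m-1)\rho$ [Pud15, Thm. 4.11], which is the origin of his $\sqrt3$. He computes the exact rates for the bouquet and asks for them in general [Pud15, §9].

**Theorem 1.5.** *Fix $\Omega$ of rank $k\ge2$. For $0\le m\le k$,*
$$\limsup_{t\to\infty}Z_m(t)^{1/t}=\limsup_{t\to\infty}\Big(\sum_{w\in\mathcal{CW}^m_t}a(w)\Big)^{1/t}=\rho_m .$$
*For primitive walks ($m=\infty$), the second growth rate equals $\rho_{k-1}$.*

For the bouquet, the growth of primitive reduced words is due to Puder and Wu [PW14].

Finally, let $E_t$ be the expected sum of the $t$-th powers of the new eigenvalues. The trace method of [Pud15] bounds $\lambda(\Gamma)$ by $E_t^{1/t}$ for a well-chosen even $t$. We determine the best bound it can give.

**Theorem 1.6.** *For fixed $\Omega$,*
$$\theta(\Omega):=\lim_{n\to\infty}\ \inf_{t\geq 2\text{ even}}E_t^{1/t}=\rho\cdot\max_{m\ge1}(\rho_m/\rho)^{1/m}.$$
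*Always $\theta(\Omega)\le(16/7)^{1/8}\rho\approx1.109\rho$, with equality for the unweighted bouquet of four loops. For unweighted graphs $\theta(\Omega)\le\rho+1$, and the constant $1$ cannot be lowered.*

## 2 Overview of the Proof

**Step I: From subgroups to subgraphs (Section 4).** The Green function of $T$ relates $\rho(H)$ to a quadratic form on a finite graph. We write this form as an integral of Euler characteristics of level sets. A greedily chosen subgraph of $\Omega$ then does at least as well as $H$ at every level. Kesten's theorem gives $\rho_m\le c_m\rho$.

**Step II: Counting walks (Section 5).** A refinement of Puder's counting argument bounds $Z_m(t)$ by $|V|(2t)^{24m}\rho_m^t$.

**Step III: A uniform tail bound (Section 6).** Since $c_j\le\sqrt j$, the expansion in $1/n$ of the characteristic function of the new spectrum is valid up to any constant multiple of $\log n$. Puder's factor $2j-1$ would give only a small multiple. The longer range lets us use narrow Gaussians as test functions.

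**Step IV: Lower bounds (Sections 7 and 8).** A subgraph of rank $m$ lifts to $\Gamma$ with probability of order $n^{1-m}$, and then forces a large eigenvalue. The same subgraphs supply the walks in Theorem 1.5.

## 3 Preliminaries: Words and Green Functions

### 3.1 Words

A closed walk $w$ at $v$ represents an element of $\pi_1(\Omega,v)$, which is a free factor of the free group on the edges. Both $\pi(w)$ and $\operatorname{Crit}(w)$ may be computed in $\pi_1(\Omega,v)$ [Pud15, §4.2]. Let $\mathcal F_{w,n}$ be the number of closed lifts of $w$ to $\Gamma$. Then $E_t=\sum_w a(w)(\mathbb E\mathcal F_{w,n}-1)$, summed over closed walks of length $t$.

The *core* of a graph of positive rank is what remains after deleting all hanging trees. A core of rank $m\ge2$ is divided by its vertices of degree at least $3$ into at most $3m-3$ *arcs*. We regard a cycle as one arc, with a chosen vertex as both ends.

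We use three known facts.

**(F1)** [PP15, Thm. 1.8; Pud15, proof of Prop. 5.1] If $w$ has length $t\ge1$ and $n>t^2$, then
$$\frac{\mathbb E\mathcal F_{w,n}-1}{n}=\sum_{j\ge\pi(w)}\frac{b_j(w)}{n^j},\qquad |b_j(w)|\le t^{2j}.$$
If $\pi(w)<\infty$, the first coefficient is $|\operatorname{Crit}(w)|$.

**(F2)** [Pud15, Lemma 4.1] If $w\ne1$ and $H\in\operatorname{Crit}(w)$, the cyclic reduction of the lift of $w$ to $H\backslash T$ crosses every edge of the core at least twice.

**(F3)** If $w_1,w_2$ use disjoint letters of a basis, then $\pi(w_1w_2)=\pi(w_1)+\pi(w_2)$. This follows from (F1) and the identity $\mathbb E\mathcal F_{w_1w_2,n}-1=(\mathbb E\mathcal F_{w_1,n}-1)(\mathbb E\mathcal F_{w_2,n}-1)/(n-1)$.

### 3.2 Green functions

Let $u:E(\Omega)\to(0,1)$. Write $u(w)$ for the product of $u$ along a walk, and $u(x,y)$ for the product along the geodesic between $x,y\in T$. For a subgroup $H$, put
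$$P_H(x,y)=\sum_{h\in H}u(x,hy).$$
This is the total $u$-weight of the non-backtracking walks between the images of $x$ and $y$ in $H\backslash T$. Call $H$ *$u$-summable* if it is finite. This does not depend on $x,y$.

The following choice of $u$ is classical; see [Woe00], and [BC19] for a related use. For $z>\rho$ let $G=(z-A_T)^{-1}=\sum_t z^{-t-1}A_T^t$. If $v$ lies between $x$ and $y$, cutting walks at their first visit to $v$ gives $G(x,y)G(v,v)=G(x,v)G(v,y)$. Hence
$$u_z(x,y)=\frac{G(x,y)}{\sqrt{G(x,x)G(y,y)}}$$
is multiplicative along geodesics. Its values on edges lie in $(0,1)$, because $G$ is positive definite. Moreover,
$$\sum_t z^{-t-1}A_{H\backslash T}^t(x,x)=G(x,x)P_H(x,x).$$
Since $\rho(H)=\limsup_t A_{H\backslash T}^t(x,x)^{1/t}$, we obtain
$$\rho(H)<z\ \Longrightarrow\ H\text{ is }u_z\text{-summable}\ \Longrightarrow\ \rho(H)\le z.\tag{3.1}$$

## 4 The Extremal Subgroups of a Given Rank

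### 4.1 Subgraphs are extremal

By (3.1), the first inequality of Theorem 1.3 follows from the next statement, applied to $u_z$ for each $z>\rho_m$.

**Theorem 4.1.** *Suppose that $\pi_1(\Lambda)$ is $u$-summable for every connected subgraph $\Lambda\subseteq\Omega$ of rank at most $m$. Then there is a constant $C$ such that $P_H(x,y)\le C$ for all $H$ of rank at most $m$ and all $x,y\in T$.*

We use the matrix of the weighted Ihara–Bass formula [WF09]. On a graph $\Delta$ mapping to $\Omega$, set
$$(Q_\Delta f)(v)=f(v)+\sum_{e:v\to v'}\frac{u_e\,(u_ef(v)-f(v'))}{1-u_e^2}.$$
On a tree, $Q$ sends $u(x,\cdot)$ to $\delta_x$: edges pointing away from $x$ contribute $0$, and the edge pointing towards $x$ contributes $-f(v)$. Let $\Delta\subseteq H\backslash T$ be finite and connected and contain the core. Summing over fibers gives, for $u$-summable $H$ and $x$ lying over $\Delta$,
$$Q_\Delta P_H(x,\cdot)=\delta_x.\tag{4.1}$$

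The quadratic form of $Q_\Delta$ is
$$Q_\Delta[f]=\sum_v f(v)^2-\sum_eW_e(f).$$
Here, if $f$ has values $\alpha,\beta$ at the ends of $e$,
$$W_e(f)=\beta^2-\frac{(\beta-u_e\alpha)^2}{1-u_e^2},$$
which is symmetric in $\alpha,\beta$. Call $f>0$ *admissible* if $\alpha\ge u_e\beta$ and $\beta\ge u_e\alpha$ on every edge. On the convex cone defined by these two inequalities, both partial derivatives of $W_e$ are non-negative. So $W_e$ is monotone there, and
$$0\le W_e(f)\le\min(\alpha,\beta)^2 .$$
For admissible $f$, the vertices with $f^2>\ell$ and the edges with $W_e(f)>\ell$ therefore form a subgraph $\Delta_\ell$, and
$$Q_\Delta[f]=\int_0^\infty\chi(\Delta_\ell)\,d\ell.\tag{4.2}$$

**Proposition 4.2.** *Let $H$ have rank at most $m$ and lie in no subgroup of smaller rank. Let $\Delta\subseteq H\backslash T$ be finite and connected and contain the core, and let $f$ be admissible on $\Delta$. There are a connected spanning subgraph $\Lambda\subseteq\Omega$ of rank at most $m$ and a function $g$ on $V$ with*
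$$\max g\ge\max f,\qquad Q_\Lambda[g]\le Q_\Delta[f].$$

*Proof.* Let $p:\Delta\to\Omega$ be the projection. Define
$$g(v)=\max\{f(x)u(\omega):\ x\in V(\Delta),\ \omega\text{ a walk from }p(x)\text{ to }v\}.$$
Then $g$ is admissible and $g\circ p\ge f$. By monotonicity of $W_e$, its level subgraphs satisfy $\Omega_\ell\supseteq p(\Delta_\ell)$.

Every component of $\Omega_\ell$ meets $p(\Delta_\ell)$. Indeed, take $v\in\Omega_\ell$ and an optimal pair $x,\omega$. Then $f(x)^2>\ell$. By optimality, $g$ is multiplied by exactly $u_e$ along each edge $e$ of $\omega$, so $W_e(g)\ge g(v)^2>\ell$. Writing $\beta_0,\beta_1$ for Betti numbers, we conclude that
$$\beta_0(\Omega_\ell)\le\beta_0(p\Delta_\ell)\le\beta_0(\Delta_\ell),\qquad\chi(\Omega_\ell)\le\chi(p\Delta_\ell).\tag{4.3}$$

Next, form a quotient of $\Delta$ by identifying the cells of $\Delta_\ell$ that have the same image under $p$. This is a connected graph of Euler characteristic $\chi(\Delta)-\chi(\Delta_\ell)+\chi(p\Delta_\ell)$. Its fundamental group maps onto a subgroup containing $H$, so its rank is at least that of $\Delta$. Hence
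$$\chi(p\Delta_\ell)\le\chi(\Delta_\ell).\tag{4.4}$$

To build $\Lambda$, start with $V$ and examine the edges in decreasing order of $W_e(g)$. Keep each edge unless it would raise $\beta_1$ above $m$. An edge joining two components is always kept. Thus $\Lambda$ is connected, $\Lambda_\ell$ has the same components as $\Omega_\ell$, and $\beta_1(\Lambda_\ell)=\min(m,\beta_1(\Omega_\ell))$. Consequently
$$\chi(\Lambda_\ell)=\max\{\chi(\Omega_\ell),\ \beta_0(\Omega_\ell)-m\}\le\chi(\Delta_\ell),$$
by (4.3), (4.4) and $\beta_1(\Delta_\ell)\le m$. Now integrate and use (4.2). ∎

*Proof of Theorem 4.1.* Consider the weights $su$ for $0\le s\le1$. For each connected subgraph $\Lambda$ of rank at most $m$, the matrix $Q_\Lambda$ is invertible for all these $s$ by (4.1). It equals $I$ at $s=0$, so it is positive definite throughout. Let $\kappa>0$ be a lower bound for its eigenvalues, valid for all such $s$ and $\Lambda$.

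Enlarging $H$ increases $P_H$, so we may assume that $H$ lies in no subgroup of smaller rank. Choose $\Delta$ to contain the core and the images of $x,y$. Suppose that $H$ is $su$-summable for some $0<s\le1$, and let $f=P_H(x,\cdot)$ for these weights. This function is a sum of admissible functions on $T$, hence is admissible. Proposition 4.2 and (4.1) give
$$\kappa(\max f)^2\le Q_\Lambda[g]\le Q_\Delta[f]=f(x)\le\max f.$$
Thus $P_H(x,y)\le1/\kappa$.

As a function of $s$, $P_H(x,y)$ is a power series with non-negative coefficients, and it is rational by (4.1). By Pringsheim's theorem, a finite radius of convergence is a pole. Our bound excludes a radius of at most $1$. The bound therefore holds at $s=1$. ∎

### 4.2 Comparison with the universal cover

The next proposition completes the proof of Theorem 1.3, since $c_m$ increases with $m$.

**Proposition 4.3.** *If $H$ has rank $m\ge1$, then $\rho(H)\le c_m\rho$. If $\Omega$ is unweighted, then also $\rho(H)\le\rho(1+1/\rho)^m$.*

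*Proof.* It suffices to bound $z=\|A_\Delta\|$ for finite connected $\Delta\subseteq H\backslash T$ containing the core. Write $A_\Delta=A_S+B$, where $S$ is a spanning tree and $B$ comes from the remaining edges $x_iy_i$, $1\le i\le m$. Let $r(s)$ be the Perron eigenvalue of $A_S+sB$.

The universal cover of $\Delta$ is a subtree of $T$. It consists of copies $S\times\{h\}$, $h\in H$, joined by edges $(x_i,h)\sim(y_i,hh_i)$, where $h_1,\dots,h_m$ is a basis of $H$. The $2m$-regular tree has norm $2\sqrt{2m-1}$ [Kes59], and radial vectors approach this norm. So there are unit vectors $\phi\in\ell^2(H)$ for which all the sums $\sum_h\phi(h)\phi(hh_i)$ approach $1/c_m$. Testing $A_T$ on $f\otimes\phi$ gives
$$y:=r(1/c_m)\le\rho.$$
Since $A_\Delta\le c_m(A_S+B/c_m)$ entrywise, $z\le c_my\le c_m\rho$.

Now let all weights be $1$, and let $f$ be the unit Perron vector of $A_S+sB$. Then $r'=\langle Bf,f\rangle\le2m\|f\|_\infty^2$. Let $\sigma$ be the proper $\pm1$-coloring of $S$ that is positive at a chosen maximum of $f$. As $\langle A_Sf,\sigma f\rangle=0$,
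$$r\,(2\|f\|_\infty^2-1)\le r\langle f,\sigma f\rangle=s\langle Bf,\sigma f\rangle\le sr'.$$
It follows that $rr'\le mr+msr'$, so $r^2-2msr$ is non-increasing in $s$. Comparing $s=1$ with $s=1/c_m$ gives
$$(z-m)^2\le(m-1)^2+\big(y-\sqrt{2m-1}\big)^2 .$$
If $y\ge\sqrt{2m-1}$, then
$$z\le m+\sqrt{(m-1)^2+\rho^2}\le\rho+m+\frac{(m-1)^2}{2\rho}\le\rho(1+1/\rho)^m.$$
Otherwise $z\le c_my<m$, which is smaller still. ∎

## 5 Counting Closed Walks

The following argument is that of [Pud15, Prop. 4.14], with one change. The unconstrained parts of a walk are estimated in $H\backslash T$ rather than in $T$.

**Proposition 5.1.** *For all $m\ge0$ and $t\ge1$, $\ Z_m(t)\le|V|\,(2t)^{24m}\rho_m^t$.*

*Proof.* For $m=0$ we are counting closed walks in $T$, and the bound is immediate. Let $m\ge1$. A pair $(w,H)$ with $H\in\operatorname{Crit}(w)$ is determined by the covering $Y=H\backslash T$ and the closed lift $\tilde w$, up to isomorphism. The core of $Y$ has $r\le3m-2$ arcs.

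By (F2), $2r\le t$, and some rotation of $\tilde w$ has the form
$$p_1q_1\cdots p_{2r}q_{2r},$$
where each $p_i$ reduces to an arc or its reverse, and each arc occurs twice among the $p_i$. To see this, lift the periodic walk to $T$ and cut it at its first visits to the successive arc endpoints on its axis.

Number and orient the arcs so that each arc after the first starts at an endpoint of an earlier one. Record the incidences between the arcs, the arc and direction of each $p_i$, and the lengths of all $4r$ pieces. There are at most $(2r)^{2r}(2r)^{2r}(t+1)^{4r}\le(2t)^{8r}$ records.

Fix a record, and fix the image in $V$ of the start of the first arc. Choose the pieces $p_i$ arc by arc. After suitable reversals, the two pieces belonging to one arc form a null-homotopic closed walk of known length $l$ at a known vertex. The total weight of the choices is at most $\rho^l$.

These choices determine the core with its map to $\Omega$, and hence $Y$. Each $q_i$ is then a walk in $Y$ with prescribed endpoints and length. The total weight of its choices is at most $\rho(H)^{|q_i|}\le\rho_m^{|q_i|}$. Allowing for the $t$ rotations,
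$$Z_m(t)\le|V|\,t\sum_{r\le3m-2}(2t)^{8r}\rho_m^t\le|V|(2t)^{24m}\rho_m^t.\qquad∎$$

Let $\mu_n$ be the expected counting measure of the new eigenvalues, divided by $n|V|$. Its mass is $1-1/n$. By (F1) and Proposition 5.1, for $t\ge0$ and $n>t^2$,
$$\int x^t\,d\mu_n=\sum_{j\ge0}\frac{\nu_{j,t}}{n^j},\qquad|\nu_{j,t}|\le(2t+2)^{26j}\rho_j^t,\tag{5.1}$$
where $\nu_{j,t}$ does not depend on $n$.

## 6 A Uniform Bound on the Tail

We now prove (1.1), which with Theorem 1.3 implies Theorem 1.1(1). Scale the weights so that $\rho=1$. Then $\rho_j\le\sqrt j$ for $j\ge1$. No constant in this section depends on $\Omega$.

Define
$$\widehat\mu_n(s)=\int e^{isx}d\mu_n(x),\qquad\varphi_j(s)=\sum_{t\ge0}\nu_{j,t}\frac{(is)^t}{t!}.$$
By (5.1), $\varphi_j$ is entire, and for every $\delta>0$,
$$|\varphi_j(s)|\le C_{j,\delta}\,e^{(\rho_j+\delta)|s|}\qquad(s\in\mathbb C).\tag{6.1}$$

**Lemma 6.1.** *For $J\ge1$, $n\ge n_0(J)$ and real $s$ with $|s|\le\frac14\sqrt J\log n$,*
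$$\Big|\widehat\mu_n(s)-\sum_{j<J}\varphi_j(s)n^{-j}\Big|\le3n^{-J/4}.$$

*Proof.* Let $q$ be the largest even integer with $(2q+2)^{52}\le n$. For $t\le q$ and $j\ge1$, (5.1) gives $|\nu_{j,t}|n^{-j}\le n^{-j/2}j^{t/2}$. Since $j^{t/2}\le e^jt^{t/2}$, for large $n$ we get
$$\int x^t d\mu_n\le2t^{t/2}\qquad(2\le t\le q,\ t\text{ even}).\tag{6.2}$$

For real $x$, the Taylor polynomial of $e^{isx}$ of degree $q-1$ has error at most $|sx|^q/q!$. By (6.2), the integrated error is at most $2(e|s|/\sqrt q)^q$, which is at most $2^{-q}$ for large $n$.

Apply (5.1) to this Taylor polynomial. The terms with $j\ge J$ contribute at most
$$\sum_{j\ge J}n^{-j/2}e^{|s|\sqrt j}\le\sum_{j\ge J}n^{-j/4}\le2n^{-J/4}.$$
Restoring the terms with $j<J$ and $t\ge q$ costs at most
$$J\sum_{t\ge q}(2t+2)^{26J}\big(e\sqrt J|s|/q\big)^t\le2^{-q}.$$
As $q$ grows like a power of $n$, the lemma follows. ∎

We next bound the coefficients by interpolation in $1/n$. This idea comes from the polynomial method of [CGTvH], which relies on a deterministic bound for the operator norm. No uniform bound of that kind exists here, and we use Lemma 6.1 in its place.

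**Lemma 6.2.** *For $j\ge0$, $\delta>0$ and real $\sigma,\tau$,*
$$|\varphi_j(\sigma+i\tau)|\le C_{j,\delta}\,e^{\delta|\sigma|+(\rho_j+\delta)|\tau|}.$$

*Proof.* Choose $J>j$ with $4j/\sqrt J\le\delta$. Given real $s$, let $n=\max\{n_0(J),\lceil e^{4|s|/\sqrt J}\rceil\}$. Apply Lemma 6.1 to $n,2n,\dots,Jn$, and use $|\widehat\mu|\le1$. The polynomial
$$y\mapsto\sum_{l<J}\varphi_l(s)n^{-l}y^l$$
has modulus at most $4$ at $y=1,\frac12,\dots,\frac1J$. By Lagrange interpolation, its coefficients are bounded in terms of $J$. Hence $|\varphi_j(s)|\le C_Jn^j\le C_{j,\delta}e^{\delta|s|}$ on the real axis.

Together with (6.1), this bounds $\varphi_j(s)e^{-\delta s+i(\rho_j+\delta)s}$ on both sides of the first quadrant. This function has exponential type, so the Phragmén–Lindelöf principle gives the same bound inside. The other quadrants are handled in the same way. ∎

*Proof of (1.1).* We may assume that $\varepsilon\le1$ and that $n$ is large. Put
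$$K=4(m+1)/\varepsilon^2,\qquad L=K\log n,\qquad J=\lceil128K(m+1)\rceil,$$
and choose $0<\delta\le\varepsilon/4$ with $2K\delta^2\le\eta/2$. Let $\gamma(s)=(4\pi L)^{-1/2}e^{-s^2/(4L)}$. For $x_0\ge\rho_m+\varepsilon$,
$$\int e^{-L(x-x_0)^2}d\mu_n(x)=\int_{\mathbb R}\gamma(s)e^{-isx_0}\,\widehat\mu_n(s)\,ds.\tag{6.3}$$

Replace $\widehat\mu_n$ by $\sum_{j<J}\varphi_jn^{-j}$. On $|s|\le S:=\frac14\sqrt J\log n$, Lemma 6.1 bounds the error by $3n^{-m-1}$. On the rest of the line, Lemma 6.2 bounds it by
$$C\int_{|s|>S}\gamma(s)e^{\delta|s|}ds\le Ce^{-S^2/(8L)+2\delta^2L}\le Cn^{-m-1+\eta/2}.$$

It remains to estimate $I_j=\int_{\mathbb R}\gamma(s)e^{-isx_0}\varphi_j(s)\,ds$. For every $j<J$, Lemma 6.2 gives
$$|I_j|\le Ce^{\delta^2L}\le Cn^{\eta/2}.$$
For $j\le m$, move the contour to $\operatorname{Im}s=-\varepsilon L$. Since $x_0-\rho_j\ge\varepsilon$,
$$|I_j|\le C\exp\Big(L\big(\delta^2+\tfrac14\varepsilon^2-\varepsilon(\varepsilon-\delta)\big)\Big)\le Ce^{-L\varepsilon^2/4}=Cn^{-m-1}.$$
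So (6.3) is at most $Cn^{-m-1+\eta/2}$. The same holds for $x_0\le-\rho_m-\varepsilon$, by moving the contour upwards.

Each interval of radius $L^{-1/2}$ about such an $x_0$ therefore has $\mu_n$-measure at most $Cn^{-m-1+\eta/2}$. The set $\rho_m+\varepsilon\le|x|\le\log n$ is covered by $O(\log^{3/2}n)$ of these intervals. By (6.2) with $t\approx\log n$, the measure of $\{|x|>\log n\}$ decays faster than any power of $n$. Hence
$$\mathbb P[\lambda(\Gamma)\ge\rho_m+\varepsilon]\le n|V|\,\mu_n\{|x|\ge\rho_m+\varepsilon\}\le C|V|n^{-m+\eta}.\qquad∎$$

## 7 Completing the Proofs of the Spectral Results

### 7.1 Subgraphs that lift

That small dense subgraphs create large eigenvalues goes back to Friedman's tangles [Fri08]; see also [Pud15, §6.4]. Say that $\Lambda\subseteq\Omega$ *lifts* if $\Gamma\to\Omega$ has a section over $\Lambda$. Edge-disjoint subgraphs lift independently.

**Lemma 7.1.** *Let $\Lambda$ be connected of rank at most $m$, where $m\ge1$, and let $Y=\pi_1(\Lambda)\backslash T$. Then $\Lambda$ lifts with probability at least $\frac12n^{1-m}$. If it lifts, and $f\ge0$ is a unit vector supported on $R$ vertices of $Y$, then*
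$$\lambda(\Gamma)\ge\langle A_Yf,f\rangle-\|A_\Omega\|R/n.$$

*Proof.* A section corresponds to a common fixed point of $\operatorname{rk}\Lambda$ independent uniform permutations. For $m$ permutations, Bonferroni's inequality gives probability at least $n^{1-m}-\frac12(n(n-1))^{1-m}\ge\frac12n^{1-m}$.

A section extends to a covering map from $Y$ onto a component of $\Gamma$. Let $F(x)$ be the $\ell^2$-norm of $f$ on the preimage of $x\in\Gamma$. Then $\|F\|=1$, and Cauchy–Schwarz on each edge gives $\langle A_\Gamma F,F\rangle\ge\langle A_Yf,f\rangle$. Since $F$ is supported on at most $R$ vertices, its projection to the functions constant on fibers has squared norm at most $R/n$. So $\langle A_\Gamma F,F\rangle\le\lambda(\Gamma)+\|A_\Omega\|R/n$. ∎

### 7.2 The examples

*Proof of Theorem 1.1(2).* Take a path on $N$ vertices whose edges have a small weight $\delta$. Attach $m$ loops of weight $1$ at each vertex. Then $\rho\le2\sqrt{2m-1}+2\delta$. Since $N/n^{m-1}\to\infty$, a.a.s. one of the $N$ bouquets lifts. Lemma 7.1, with $f$ supported on one vertex, gives $\lambda(\Gamma)\ge2m-o(1)$. ∎

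*Proof of Theorem 1.2.* The upper bounds follow from Theorem 1.1(1), as $c_1=1$ and $c_5=5/3<\sqrt3$.

For the first example, attach two loops at each vertex of an $N$-cycle. This graph is $6$-regular, so $\rho=2\sqrt5$. On the covering $Y$ associated with one bouquet, the function $3^{-\operatorname{dist}}$, with distance measured from the bouquet, is a square-summable eigenfunction with eigenvalue $14/3>1.04\rho$. The graph $Y$ does not depend on $N$. A.a.s. some bouquet lifts, and we apply Lemma 7.1 to a truncation of this function.

For the second, take a path on $N$ vertices, and join each vertex to a new vertex carrying six loops. Splitting $\ell^2(T)$ by the two types of vertices gives
$$\rho\le\left\|\begin{pmatrix}2\sqrt{11}&1\\1&2\end{pmatrix}\right\|<6.85 .$$
If $N/n^5\to\infty$, then a.a.s. some bouquet lifts, and $\lambda(\Gamma)\ge12-o(1)>1.75\rho$. ∎

*Proof of the second part of Theorem 1.4.* Let $d$ be the degree and fix $\varepsilon>0$. By (1.1), only the lower bound remains. If $\rho_m\le\rho+\varepsilon$, apply Lemma 7.1 with $\Lambda$ a vertex and $f$ supported on a large ball in $T$. This gives $\lambda(\Gamma)\ge\rho_m-2\varepsilon$ for large $n$.

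Otherwise let $\Lambda$ attain $\rho_m$, and let $f\ge0$ be a unit vector on $Y=\pi_1(\Lambda)\backslash T$ with $\langle A_Yf,f\rangle>\rho_m-\varepsilon/2$. Let $D$ be the set of endpoints of the edges outside a spanning tree of $Y$, so $|D|\le2m$. Put $R=\lceil16d^2/\varepsilon^2\rceil$. For some $1\le i\le R$, the vertices at distance $i$ from $D$ carry at most $1/R$ of the mass of $f^2$. Deleting them lowers the quadratic form by at most $2d/\sqrt R\le\varepsilon/2$.

Some remaining component $Z$ therefore has norm greater than $\rho_m-\varepsilon>\rho$. It cannot be a tree, so it meets $D$ and lies within distance $R$ of $D$. Its size is thus bounded in terms of $d,m,\varepsilon$. The graph $\Lambda'=Z\cap\Lambda$ is connected, and $Z$ embeds in $\pi_1(\Lambda')\backslash T$.

A random translate of $\Lambda'$ meets a given translate with probability at most $|V(\Lambda')|^2/|V|$. So $\Omega$ contains at least $|V|/|V(\Lambda')|^2$ disjoint translates. A.a.s. one of them lifts, and Lemma 7.1 gives $\lambda(\Gamma)\ge\rho_m-2\varepsilon$. ∎

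### 7.3 The limit of the trace method

*Proof of Theorem 1.6.* Let $b=\max_m(\rho_m/\rho)^{1/m}$. For $b'>b$, take an even $t\sim\log n/\log b'$. By (5.1), for large $n$,
$$E_t\le n|V|\rho^t\sum_{j\ge0}\big((2t+2)^{26}b^t/n\big)^j\le2n|V|\rho^t.$$
Thus $E_t^{1/t}\le b'\rho+o(1)$.

For the lower bound, fix $m\ge1$ and a small $\varepsilon>0$. For fixed even $t$, (F1) gives $\int x^td\mu_n\to Z_0(t)/|V|>0$, so $E_t\to\infty$. Choose an arbitrarily large even $t_0$ for which this limit exceeds $(\rho-\varepsilon)^{t_0}$. For large $n$ and all even $t\ge t_0$, Hölder's inequality and Lemma 7.1 give, respectively,
$$E_t\ge n(\rho-\varepsilon)^t,\qquad E_t\ge\tfrac12n^{1-m}(\rho_m-\varepsilon)^t .$$
Multiply the second inequality by the $(m-1)$-th power of the first. We obtain
$$E_t^{1/t}\ge2^{-1/t_0}(\rho-\varepsilon)^{1-1/m}(\rho_m-\varepsilon)^{1/m}.$$
This proves the formula for $\theta(\Omega)$.

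By Theorem 1.3, $b\le\max_mc_m^{1/m}$. This maximum is $c_4^{1/4}=(16/7)^{1/8}$: check $m\le5$ directly, and use $c_{m+1}/c_m\le\sqrt{6/5}<c_4^{1/4}$ for $m\ge5$. For the bouquet of four loops, $\rho_4/\rho=c_4$, so equality holds.

In the unweighted case, Proposition 4.3 gives $b\le1+1/\rho$. For sharpness, take one vertex with $m$ loops and $D$ pendant edges. Then
$$\rho_m=m+\sqrt{m^2+D},\qquad\rho=\sqrt{2m-1}+\sqrt{2m-1+D}.$$
As $D\to\infty$, the difference $\rho(\rho_m/\rho)^{1/m}-\rho$ tends to $1-\sqrt{2m-1}/m$. This approaches $1$ as $m\to\infty$. ∎

## 8 The Exact Growth Rates

Here the *rate* of a set of closed walks is the limsup of the $t$-th root of the total weight of its members of length $t$. To prove Theorem 1.5, we must first bound the rate of primitive walks.

**Proposition 8.1.** *Let $\Lambda\subseteq\Omega$ be connected of rank $m\ge2$, and let $v\in V(\Lambda)$. The closed walks in $\Omega$ at $v$ that represent primitive elements of $\pi_1(\Lambda,v)$ have rate at most $\rho_{m-1}$.*

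*Proof.* Fix $z>\rho_{m-1}$ and let $u=u_z$. By Section 3.2, it suffices to show that $\sum u(w)<\infty$ over the primitive reduced walks. Write $w=cw'c^{-1}$ with $w'$ cyclically reduced. Since $G(x,\cdot)\in\ell^2(T)$, we have $\sum_cu(c)^2<\infty$. So it is enough to sum over cyclically reduced primitive walks $w$ in $\Lambda$, based anywhere.

Fix a large integer $L>|E(\Lambda)|$, and let $|w|\ge L$. Extend $w$ to a basis, and form the wedge of cycles spelling this basis. It maps to $\Lambda$ by a homotopy equivalence. Perform Stallings folds [Sta83] one at a time, deleting a leaf whenever one appears. Each step is a homotopy equivalence, removes one or two edges, and leaves no vertex of degree one. The process ends with a subgraph of $\Lambda$. The image of the cycle $w$ never backtracks, so it survives the deletions.

At some stage we have a leafless graph $\Delta$ of rank $m$ with $L$ or $L+1$ edges, to which $w$ lifts as a closed walk. There are finitely many such maps $\Delta\to\Lambda$, so fix one.

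Some arc $\alpha$ of $\Delta$ has length at least $L/(3m)$. Deleting its interior leaves a graph $\Delta'$ whose components have rank at most $m-1$. Consider the walks in $\Delta'$ between two given vertices whose projections are reduced. By Theorem 4.1, these projections have total $u$-weight at most $C$, with $C$ independent of $L$ and $\Delta$.

The walks $w$ whose lifts start at a given vertex of $\Delta'$ and cross $\alpha$ exactly $j$ times therefore have total $u$-weight at most $C\,(2Cu(\alpha))^j$. Since $u(\alpha)\le(\max_e u_e)^{L/(3m)}$, the sum over $j$ converges when $L$ is large. Every other $w$ lifting to $\Delta$ is a rotation of one of these by at most $L+1$ steps. ∎

*Proof of Theorem 1.5.* Propositions 5.1 and 8.1 give the upper bounds.

For the lower bound, let $j\le m$ be least with $\rho_j=\rho_m$. Then $j\ne1$, because $\rho_1=\rho_0$ by Theorem 1.3. Choose $\Lambda$ of rank $j$ attaining $\rho_j$, and a vertex $v$ of $\Lambda$. Extend a basis of $\pi_1(\Lambda,v)$ to a basis of $\pi_1(\Omega,v)$ by elements $y_{j+1},\dots,y_k$.

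The closed walks at $v$ that represent elements of $\pi_1(\Lambda,v)$ have rate $\rho_j$. If $j=0$, they all have primitivity rank $0$. If $j\ge2$, discard those that are primitive in $\pi_1(\Lambda,v)$ and those of primitivity rank less than $j$. By Propositions 8.1 and 5.1, the discarded walks have rate at most $\rho_{j-1}<\rho_j$. The remaining walks have primitivity rank $j$ and rate $\rho_j$.

Append to each of them a fixed walk representing $y_{j+1}^2\cdots y_m^2$. By (F3), the resulting walks have primitivity rank $m$, and their rate is $\rho_j=\rho_m$. Since $|\operatorname{Crit}(w)|\ge1$, both rates in the theorem equal $\rho_m$.

For $m=\infty$, take $\Lambda$ attaining $\rho_{k-1}$ and extend its basis in the same way. Every element of $\pi_1(\Lambda,v)\,y_k$ is primitive, and the corresponding walks have rate $\rho_{k-1}$. ∎

## 9 Open Questions

- What is the best constant in Theorem 1.1 for connected unweighted base graphs, or for simple ones? Our examples do not determine it.
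- Can the factor $n^\eta$ be removed from (1.1), with a constant still independent of $\Omega$?
- What happens when $|V|$ grows faster than every power of $n$? Theorem 1.1 suggests a worst-case ratio $\lambda/\rho$ asymptotic to $\sqrt{\log|V|/(2\log n)}$.
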